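# Exact and dimension-free path analysis with any number of mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-specific effects attribute a treatment effect to the routes along which it travels. When mediators affect one another, the natural versions of these effects are not identified. Their randomized substitutes leave a remainder and rely on combinations of mediator values that are rarely observed in high dimensions. We prove that a complete non-parametric path analysis is nevertheless possible. For $K$ ordered mediators on arbitrary spaces, we split the total effect exactly into $2^K$ identified effects, one per path, without mediator positivity. Each is the mean of a unit-level effect that vanishes in every unit for which some link of the path is inactive. The efficiency bounds are controlled by partial maximal correlations and do not involve the dimension. Under the usual rate conditions they are attained by an estimator built from ordinary regressions. In Gaussian models with a small treatment shift, they match the parametric bounds for Wright's products of coefficients. We also prove that the null property cannot be strengthened to the one enjoyed by recanting twin effects. Every effect measure with that stronger property needs a sample size exponential in the dimension, and we find the exact exponent for Gaussian mediators.

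## 1 Introduction

### 1.1 Prior literature

A mediation analysis asks how much of an effect passes along each route from treatment to outcome. Wright (1934) answered this for linear models: the effect of a path is the product of its coefficients, and these products sum to the total effect. The non-parametric counterparts are the natural path-specific effects (Robins and Greenland, 1992; Pearl, 2001; Daniel et al., 2015). Most of them are unidentified, because a mediator shared by two paths acts as a recanting witness (Avin et al., 2005).

One response is to estimate identified bundles of paths (Zhou, 2022; Ou et al., 2026). Another is to bound the unidentified effects (Levis and Bonvini, 2026). A third replaces counterfactual mediators by random draws. The resulting interventional effects sum to a randomized total effect or include a term for dependence between mediators (VanderWeele et al., 2014; Lin and VanderWeele, 2017; Vansteelandt and Daniel, 2017). They can also be non-zero when no unit experiences mediation (Miles, 2023). The recanting twin effects of Díaz (2024) and Vo et al. (2026) are the closest earlier proposal to ours. They satisfy null criteria for the four paths through an intermediate confounder $Z$ and a mediator $M$, but leave a fifth term that belongs to no single path.

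Liu et al. (2024) reduced six mediation frameworks to two functionals. They proposed estimators for high-dimensional $Z$ and $M$ based on Riesz learning and a permuted copy of $Z$. They left open how to define, identify and estimate path-specific effects with several mediators.

Their theory also assumes that the product of the conditional laws of $Z$ and $M$ has a bounded density with respect to their joint conditional law. This fails for correlated Gaussian variables. With many dependent coordinates the bound typically grows exponentially. Chatton et al. (2026) discuss positivity in mediation, and D'Amour et al. (2021) discuss its cost in high dimensions.

### 1.2 Our contribution

We give a solution to the problem of Liu et al. that has no remainder and needs no mediator positivity. We know of no earlier non-parametric decomposition along all paths with these properties.

Theorem 1 defines and identifies the decomposition. Theorem 2 gives its efficient influence functions, with bounds free of the dimension, and Theorem 3 shows that our variance factor is sharp. Theorem 4 gives an efficient estimator that uses no mediator densities, permutations or custom loss functions. Theorem 5 shows why a new estimand is needed: recanting twin effects, and all other measures with the same null property, require exponentially many observations. Proposition 1 gives a variant that equals a natural effect whenever the path has no recanting witness.

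Several ingredients are classical.

- Additive projections, backfitting and their link to maximal correlation come from Breiman and Friedman (1985), Buja et al. (1989) and Bickel et al. (1991).
- Choosing an estimand so as to avoid extrapolation follows Li et al. (2018) and Vansteelandt and Dukes (2022). With one mediator and a binary treatment, our direct effect is an overlap-weighted controlled direct effect.
- Our sum rule is a Hilbert-space form of the formula of Cochran (1938).
- The recursive form of our gradient follows Chernozhukov et al. (2022) and Liu et al. (2024).

Identification is treated in §2, efficiency in §3 and estimation in §4. The lower bounds are in §5, the variant is in §6, and §7 discusses limitations. All proofs are in the appendices.

## 2 General identification formula for path-specific effects

We observe $n$ independent copies of $X=(W,A,V_1,\dots,V_K,Y)\sim P$. Here $W$ contains covariates, $A$ is the treatment, $V_1,\dots,V_K$ are mediators in causal order, and $Y$ is a real outcome. The other variables take values in arbitrary standard Borel spaces. Intermediate confounders count as mediators, so the setting of Liu et al. is $(V_1,V_2)=(Z,M)$.

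Write $V_0=A$, $V_{K+1}=Y$ and $\bar V_j=(V_0,\dots,V_j)$. Let $\|\cdot\|_p$ be the $L^p(P)$ norm, with $\|\cdot\|=\|\cdot\|_2$. Causal statements refer to the structural model

$$V_j=s_j(W,\bar V_{j-1},U_j),\quad j=0,\dots,K+1,\qquad W,U_0,\dots,U_{K+1}\text{ independent}.\tag{1}$$

We compare two treatment policies $A^e=d_e(A,W)$, $e\in\{0,1\}$. Taking $d_e\equiv e$ gives the average effect of a binary treatment.

**A1 (Treatment overlap and moments).** The law of $(W,A^e)$ has a density $\omega_e$ with respect to that of $(W,A)$, and $\|\omega_0\|_6,\|\omega_1\|_6,\|Y\|_6\le C_0$.

Put $\alpha_0=\omega_1-\omega_0$ and $\mathsf Dh=h(W,A^1)-h(W,A^0)$. Then $E[\alpha_0\mid W]=0$ and $E[\mathsf Dh]=E[\alpha_0h]$. The total effect is $\tau=E[\alpha_0Y]$.

For $i<j$, let $G_{ij}$ consist of $W$ and all $V_l$ with $l<j$ and $l\ne i$. The *partial maximal correlation* $\rho_{ij}$ is the supremum of $E[fg]$ over functions $f(G_{ij},V_i)$ and $g(G_{ij},V_j)$ that have norm at most one and mean zero given $G_{ij}$.

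**A2 (No collinearity).** For some $\rho\in(0,1)$, we have $\rho_{ij}\le\rho$ for all $0\le i<j\le K$.

**Remark 1.** For Gaussian vectors, $\rho_{ij}$ is the largest partial canonical correlation. For independent pairs of coordinates, the maximal correlation is the largest of those of the pairs (Lancaster, 1957; Witsenhausen, 1975). It therefore does not accumulate over coordinates as a density ratio does.

A2 is weaker than bounded density ratios. If a joint law is at least $c$ times the product of its marginals, it is a mixture of that product and another coupling, so its maximal correlation is at most $1-c$.

A *path* is a set $\pi\subseteq\{1,\dots,K\}$ listing the mediators visited between $A$ and $Y$. Fix $\pi$. Let $i(j)$ be the largest element of $\pi\cup\{0\}$ below $j$, and write $G_j=G_{i(j)j}$. The *links* of $\pi$ are $i(j)\to j$ for $j\in\pi\cup\{K+1\}$. For $1\le j\le K$, define

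$$\mathcal S_j=\{f(G_j,V_{i(j)})+g(G_j,V_j):f,g\in L^2(P)\}.$$

The *kept* component of $f+g$ is $g$ if $j\in\pi$, and $f$ otherwise. The other component is *discarded*. In either case, the discarded component is an arbitrary square-integrable function of $G_{j+1}$.

By Lemma 1 in Appendix A, the orthogonal projection $\Pi_j$ onto $\mathcal S_j$ exists, and the components are unique up to moving a function of $G_j$ between them. Let $\mathsf B_jh$ be the kept component of $\Pi_jh$, centered given $G_j$. These are only projections: we do not assume that any regression is additive.

**Definition 1 (Unit-level path effect).** For $u=(u_1,\dots,u_{K+1})$, set $h_K(w,\bar v_K;u)=s_{K+1}(w,\bar v_K,u_{K+1})$ and

$$h_{j-1}(w,\bar v_{j-1};u)=(\mathsf B_jh_j)\big(w,\bar v_{j-1},s_j(w,\bar v_{j-1},u_j);u\big),\qquad j=K,\dots,1,\tag{2}$$

where $\mathsf B_j$ acts with $u$ held fixed. The effect along $\pi$ for a unit with errors $U=(U_1,\dots,U_{K+1})$ is

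$$\Delta_\pi=h_0(W,A^1;U)-h_0(W,A^0;U).$$

The definition follows a unit's response backward from the outcome. At a mediator on the path, it keeps the part of the response due to that mediator and substitutes the unit's own equation for it. At a mediator off the path, it removes that part. Each structural equation enters once, so no recanting witness arises.

The observed-data analogue starts from $b_{K+1}=Y$ and sets

$$\theta_j=\Pi_jb_{j+1},\quad b_j=\mathsf B_jb_{j+1}\quad(j=K,\dots,1),\qquad\theta_0=E[b_1\mid W,A],\qquad\psi_\pi=E[\mathsf D\theta_0].\tag{3}$$

For $K=2$, with $W$ suppressed, the steps are as follows.

| Path | Project $Y$ onto | Keep | Project the result onto | Keep |
|---|---|---|---|---|
| $A\to Y$ | $f(A,Z)+g(Z,M)$ | $f$ | $f(A)+g(Z)$ | $f$ |
| $A\to M\to Y$ | $f(A,Z)+g(Z,M)$ | $g$ | $f(A)+g(Z)$ | $f$ |
| $A\to Z\to Y$ | $f(A,Z)+g(A,M)$ | $f$ | $f(A)+g(Z)$ | $g$ |
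| $A\to Z\to M\to Y$ | $f(A,Z)+g(A,M)$ | $g$ | $f(A)+g(Z)$ | $g$ |

Moving forward from $\alpha_0$, let $\alpha_j$ be the unique element of $\mathcal S_j$ such that

$$E[\alpha_j(f+g)]=E[\alpha_{j-1}\times(\text{kept component})]\quad\text{for all }f,g.\tag{4}$$

Its existence is proved in Appendix A.

We need three more terms.

- The link $i\to j$ is *inactive* for a unit if $s_j(W,\bar v_{j-1},U_j)$ does not depend on $v_i$.
- The *natural effects* of $\pi$ are $E[Y(\Gamma\cup\{\pi\})-Y(\Gamma)]$, where $\Gamma$ is a set of other paths. The nested counterfactual $Y(\Gamma)$ transmits $A^1$ along the paths in $\Gamma$ and $A^0$ along the rest.
- The model is *additive along $\pi$* if there are functions $\ell_j(w,v_j)$, with $\ell_{K+1}(w,y)=y$, such that $E[\ell_j(w,s_j(w,\bar v_{j-1},U_j))]-\ell_i(w,v_i)$ does not depend on $v_i$ for each link $i\to j$. We require $\ell_j$ to be square integrable at the factual and nested counterfactual values of $V_j$.

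Linear structural equations with vector mediators are additive along every path.

**Theorem 1 (Exact decomposition without mediator positivity).** Assume (1), A1 and A2.

1. *Identification.* $E[\Delta_\pi]=\psi_\pi=E[\alpha_KY]$.
2. *Exactness.* $\sum_\pi\psi_\pi=\tau$, where the sum runs over all $2^K$ paths.
3. *Link-wise sharp null.* $\Delta_\pi=0$ almost surely on the event that some link of $\pi$ is inactive.
4. *Agreement.* If the model is additive along $\pi$, then $\psi_\pi$ equals every natural effect of $\pi$. In linear models it is given by Wright's rule.
5. *Dimension-free weights.* $\|\alpha_K\|^2\le\Lambda_\pi\|\alpha_0\|^2$, where

$$\Lambda_\pi=\frac{\prod_{j\in\pi}\rho_{i(j)j}^2}{\prod_{j=1}^K\big(1-\rho_{i(j)j}^2\big)}.$$

By part 3, a non-zero $\psi_\pi$ shows that the whole path is active in a positive fraction of units. For the indirect effect of a single mediator, this is the "sharper null" criterion of Miles (2023).

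A missing edge $V_i\to V_j$ gives $\rho_{ij}=0$. Hence, for paths of bounded length in graphs of bounded degree, $\Lambda_\pi$ is also bounded in $K$.

**Remark 2.** For $j\notin\pi$, positivity provides another solution of (4), outside $\mathcal S_j$ in general:

$$\alpha_{j-1}\,\frac{p(V_j\mid G_j)}{p(V_j\mid G_j,V_{i(j)})}.$$

Effects based on independent draws use ratios of this kind. Our weight is its projection onto $\mathcal S_j$, and it remains well defined when the ratio does not exist.

## 3 Semi-parametric efficiency theory

Let $\mathcal S_0$ be the square-integrable functions of $(W,A)$, with projection $\Pi_0$. Write $\eta$ for the collection of all $\alpha_j$, $\theta_j$ and $b_j$. A candidate $\tilde\eta$ is *admissible* if $\tilde\alpha_j,\tilde\theta_j\in\mathcal S_j$, if $\tilde b_{K+1}=Y$, and if $\tilde b_j$ is the kept component in some representation of $\tilde\theta_j$ for $1\le j\le K$. Define

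$$\bar\varphi(X;\tilde\eta)=\mathsf D\tilde\theta_0+\sum_{j=0}^K\tilde\alpha_j(\tilde b_{j+1}-\tilde\theta_j),\qquad\varphi_\pi=\bar\varphi(X;\eta)-\psi_\pi.$$

From now on, $C$ denotes constants that depend only on $K$, $\rho$ and $C_0$.

**Theorem 2 (von Mises expansion and efficiency bound).** Assume A1 and A2. For every admissible $\tilde\eta$,

$$E[\bar\varphi(X;\tilde\eta)]-\psi_\pi=\sum_{j=0}^KE\big[(\tilde\alpha_j-\alpha_j)(\Pi_j\tilde b_{j+1}-\tilde\theta_j)\big].\tag{5}$$

The function $\varphi_\pi$ is the efficient influence function of $\psi_\pi$ in the non-parametric model, and $\|\varphi_\pi\|_3\le C$.

In particular, $\bar\varphi$ is unbiased if at each stage either $\tilde\alpha_j=\alpha_j$ or $\tilde\theta_j=\Pi_j\tilde b_{j+1}$.

Could another definition have a smaller bound? Take no covariates, a scalar treatment, and the policies $d_0(a)=a$ and $d_1(a)=a+\delta$. For a non-singular Gaussian law of $X$, let $\beta_\pi$ be the product of the regression coefficient matrices along $\pi$. Let $v_\pi$ be its Cramér–Rao bound in the family of all such laws. Any effect measure that agrees with Wright's rule equals $\delta\beta_\pi$ on this submodel, so its efficiency bound is at least $\delta^2v_\pi$.

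**Theorem 3 (Sharpness).**

1. At every non-singular Gaussian law, with mediators of any finite dimension, $\mathrm{Var}(\varphi_\pi)/\delta^2\to v_\pi$ as $\delta\to0$.
2. Every array $(\rho_{ij})$ with entries in $[0,1)$ arises from a Gaussian law with $\mathrm{Var}(A)=\mathrm{Var}(Y)=1$ and $v_\pi=\Lambda_\pi$ for all $\pi$.

In part 2, $\|\alpha_0\|^2/\delta^2\to1$. The factor $\Lambda_\pi$ therefore cannot be improved by any extension of Wright's rule, and a condition such as A2 is unavoidable.

## 4 Estimators and their sampling distribution

Let $\hat{\mathsf F}_jh$, $\hat{\mathsf H}_jh$ and $\hat{\mathsf G}_jh$ be fitted regressions of $h(X)$ on $(G_j,V_{i(j)})$, on $(G_j,V_j)$ and on $G_j$, respectively. Any regression method may be used. The routine $\mathrm{Backfit}_j(y_1,y_2)$ starts from $g^0=0$ and computes

$$f^t=\hat{\mathsf F}_j(y_1-g^{t-1}),\qquad g^t=\hat{\mathsf H}_j(y_2-f^t),\qquad t=1,\dots,T.$$

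This routine estimates both kinds of nuisance function.

1. *Backward pass.* Set $\hat b_{K+1}=Y$. For $j=K,\dots,1$, run $\mathrm{Backfit}_j(\hat b_{j+1},\hat b_{j+1})$. Set $\hat\theta_j=f^T+g^T$ and $\hat b_j=k-\hat{\mathsf G}_jk$, where $k$ is the kept component. Then regress $\hat b_1$ on $(W,A)$ to obtain $\hat\theta_0$.
2. *Forward pass.* Estimate $\alpha_0$, for example from a propensity score. For $j=1,\dots,K$, run $\mathrm{Backfit}_j(0,\hat\alpha_{j-1})$ if $j\in\pi$, and $\mathrm{Backfit}_j(\hat\alpha_{j-1},0)$ otherwise. Set $\hat\alpha_j=f^T+g^T$.

### 4.1 Cross-fitting

Split the sample into a fixed number of folds of nearly equal size, as in Chernozhukov et al. (2018). Evaluate $\bar\varphi(X;\hat\eta)$ at each observation, with $\hat\eta$ fitted on the other folds. Let $\hat\psi_\pi$ and $\hat\sigma^2$ be the mean and variance of these $n$ values.

### 4.2 Asymptotic sampling distribution

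The error of a regression is the difference between its fit and the conditional mean of its response, with the response treated as a fixed function. Let $\epsilon_p$ be the largest $L^p(P)$ error among all the regressions above and $\hat\alpha_0$.

**A3 (Regression rates).** $\epsilon_2=o_P(n^{-1/4})$ and $\epsilon_4=o_P(1)$.

**Theorem 4 (Asymptotic linearity in any dimension).** Let $P$ and the sample space vary with $n$. Assume A1 and A2 with fixed $K$, $\rho$ and $C_0$, and assume A3. If $T\ge\log n/\log(1/\rho)$, then

$$\hat\psi_\pi-\psi_\pi=\frac1n\sum_{l=1}^n\varphi_\pi(X_l)+o_P(n^{-1/2}).$$

If $\mathrm{Var}(\varphi_\pi)$ is bounded away from zero, then $\sqrt n(\hat\psi_\pi-\psi_\pi)/\hat\sigma\rightsquigarrow N(0,1)$.

Thus $O(K\log n)$ regressions per path suffice. The dimension matters only through their accuracy.

## 5 The cost of a stronger null criterion

A path can transmit nothing even though each of its links is active. For example, treatment may change only features of $Z$ that the outcome ignores. Recanting twin effects vanish in that case as well. We show that this property rules out estimation in high dimensions.

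Take $K=2$, no covariates, $P(A=1)=1/2$ and $d_e\equiv e$. Let the law of $(A,Z,M)$ be *known* and given by one of two designs.

- **Design I.** $Z=(Z_0,Z_1,\dots,Z_d)$ and $M=(M_1,\dots,M_d)$, with $d\ge2$. Here $Z_0\in\{-1,1\}$ and $E[Z_0\mid A]=A-\tfrac12$. The pairs $(Z_k,M_k)$, $k\ge1$, are independent of $(A,Z_0)$ and i.i.d. from any law $Q$ that is not a product.
- **Design II.** $Z\mid A\sim N((2A-1)e_1,I_d)$ and $M\mid A,Z\sim N(\beta Z,I_d)$, where $e_1$ is the first coordinate vector and $\beta>0$. Here $\rho_{12}^2=\beta^2/(1+\beta^2)$.

Let $P_\theta$ be the law under which $Y\in\{-1,1\}$ and $E[Y\mid A,Z,M]=\theta(Z,M)$. Consider any functional $\chi$ on these laws, linear or not, that measures the path $A\to Z\to Y$ in the following sense.

- **C1.** $\chi(P_\theta)=0$ if $P_\theta$ is generated by a model (1) in which $Y(a,Z(1),m)=Y(a,Z(0),m)$ for all $a$, all $m$ and all units.
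- **C2.** $\chi(P_\theta)=\tau$ if $\theta$ depends on $z$ alone.

A measure that vanishes whenever all unit-level natural effects of the path vanish satisfies C1.

Let $p_a$ be the law of $Z$ given $A=a$. For a law $q$ of $M$, put

$$\chi_q=\iint\theta(z,m)\,d(p_1-p_0)(z)\,dq(m).$$

Under the positivity needed to define it, $\chi_q=\int E[Y(0,Z(1),m)-Y(0,Z(0),m)]\,dq(m)$. It therefore satisfies C1 and C2. In these designs, three of the effects treated by Liu et al. have this form: the recanting twin effect $\mathrm{RT}_2$, the separable effect $\mathrm{SE}_2$, and the randomized interventional direct effect.

Call an error $x$ *unavoidable* if every estimator $\hat\chi$ satisfies $\sup_\theta P_\theta\{|\hat\chi-\chi(P_\theta)|\ge x\}\ge1/4$.

**Theorem 5 (Exponential sample size).** Let $\chi$ satisfy C1 and C2, and fix $\varepsilon\in(0,1)$.

1. In Design I, error $1/2$ is unavoidable whenever $2n\le e^{cd}$, where $c>0$ depends only on $Q$.
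2. In Design II with $d$ large, error $1/2$ is unavoidable whenever $\log n\le(1-\varepsilon)\beta^2d/2$. The exponent is exact: some functional satisfying C1 and C2 can be estimated consistently, uniformly in $\theta$, when $d\to\infty$ and $\log n\ge(1+\varepsilon)\beta^2d/2$.
3. In Design II with $d=1$ and $n\ge2$, error $c\,n^{-(1-\rho_{12}^2)}/\sqrt{\log n}$ is unavoidable, where $c>0$ depends only on $\beta$. So $\sqrt n$-estimation is impossible when $\rho_{12}^2>1/2$.

Our effect $\psi_{\{1\}}$ satisfies C2 and the link-wise null, but in general not C1. In the same designs, under A2, the sample mean of $\alpha_2Y$ estimates it with mean squared error at most $4\Lambda_{\{1\}}/n$. This bound holds for every $\theta$ and does not depend on $d$.

For example, take Design II with $\rho_{12}=1/2$ and $d=200$. Error $1/2$ is unavoidable for $\mathrm{RT}_2$ with $10^9$ observations, whereas the mean squared error for $\psi_{\{1\}}$ is below $12/n$ (Appendix F).

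## 6 Extension that retains the identified natural effects

If a binary treatment has overlap given all the mediators, the natural effect of each edge out of $A$ is identified. We can retain these effects and use our construction only to divide them among paths.

Let $d_e\equiv e$ and $\mu_l=P(A=1\mid W,V_1,\dots,V_l)$. Assume $\kappa\le\mu_K\le1-\kappa$ for some $\kappa>0$. Define

$$\gamma_l=\frac{1-A}{\mu_0}\,\frac{\mu_l}{1-\mu_l}\quad(0\le l\le K),\qquad\gamma_{K+1}=\frac A{\mu_0}.$$

Let $Y^{(l)}$ be the outcome when the equations for $V_1,\dots,V_l$ receive treatment 1 and the later equations receive treatment 0.

For a path with first link $0\to k$, where $k\le K$, start recursion (4) from $\alpha_k^{\rm nat}=\gamma_k-\gamma_{k-1}$. For the direct path, where $k=K+1$, take $\alpha_K^{\rm nat}=\gamma_{K+1}-\gamma_K$. Put $\psi_\pi^{\rm nat}=E[\alpha_K^{\rm nat}Y]$.

**Proposition 1.** Assume (1), A1, A2 and the overlap condition above.

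1. The effects $\psi_\pi^{\rm nat}$ of the paths with first link $0\to k$ sum to $E[Y^{(k)}-Y^{(k-1)}]$. All $2^K$ effects sum to $\tau$.
2. If every unit has an inactive link in $\pi$, then $\psi_\pi^{\rm nat}=0$.
3. Suppose no other path of the causal graph shares the first link of $\pi$, so that $\pi$ has no recanting witness. Then $\psi_\pi^{\rm nat}$ is a natural effect of $\pi$.
4. $\|\alpha_K^{\rm nat}\|^2\le\kappa^{-4}(1-\rho^2)^{-K}$.

## 7 Discussion

Whether high-dimensional path analysis is feasible depends on the null criterion. The link-wise criterion allows an exact decomposition whose statistical cost is a variance inflation factor, as in linear regression. Criterion C1 forces extrapolation to unobserved combinations of mediators. Analysts who need C1 in high dimensions must therefore restrict the outcome regression or the dependence between mediators.

Our effects have limitations. With interactions they generally differ from the unidentified natural effects, as recanting twins also do (Le et al., 2026). They depend on the population and on the chosen causal ordering. We do not claim that they preserve signs under monotonicity. A3 is an assumption about the regression method, and high dimensions will require some structure for it to hold. We developed the estimator for $\psi_\pi$ only and have not studied it in simulations.

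## Appendix A. Auxiliary results

Fix a stage $j$. Let $\mathsf G$, $\mathsf F$ and $\mathsf H$ denote conditional expectation given $G_j$, $(G_j,V_{i(j)})$ and $(G_j,V_j)$. Then $\mathsf F'=\mathsf F-\mathsf G$ and $\mathsf H'=\mathsf H-\mathsf G$ are orthogonal projections. The $L^2$ operator norm of $\mathsf F'\mathsf H'$ is $\rho_j:=\rho_{i(j)j}$.

**Lemma 1.** Assume A2.

(a) For $2\le p\le6$, the operator $(\mathsf F'\mathsf H')^t$ has norm at most $2\rho^{t/3}$ on $L^p$. Hence $\mathsf R=\sum_{t\ge0}(\mathsf F'\mathsf H')^t$ has norm at most $C$ on $L^p$.

(b) The projection of $h\in L^2$ onto $\mathcal S_j$ exists. It has a unique representation $\mathsf Gh+f+g$ with $f\in\operatorname{ran}\mathsf F'$ and $g\in\operatorname{ran}\mathsf H'$, namely

$$f=\mathsf R\mathsf F'(I-\mathsf H')h,\qquad g=\mathsf H'(h-f).$$

(c) For $r\in\operatorname{ran}\mathsf F'$, put $r^-=(I-\mathsf H')\mathsf Rr$ and $r^+=r-r^-$. Both lie in $\mathcal S_j$, and

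$$\mathsf Fr^-=r,\quad\mathsf Hr^-=0,\quad\mathsf Fr^+=0,\quad\mathsf Hr^+=\mathsf Hr,$$

$$\|r^-\|^2\le\frac{\|r\|^2}{1-\rho_j^2},\qquad\|r^+\|^2\le\frac{\rho_j^2\|r\|^2}{1-\rho_j^2}.$$

Both bounds are equalities if $\mathsf F'\mathsf H'r=\rho_j^2r$.

*Proof.* (a) For $t\ge1$ we have $(\mathsf F'\mathsf H')^t=(\mathsf{FH})^t-\mathsf G$. This has norm at most 2 on $L^\infty$ and at most $\rho^t$ on $L^2$. Riesz–Thorin interpolation, a standard device for Markov operators, bounds its norm on $L^p$ by $2\rho^{2t/p}\le2\rho^{t/3}$.

(b) The operator $\mathsf R$ preserves $\operatorname{ran}\mathsf F'$. The residual $e=h-\mathsf Gh-f-g$ satisfies $\mathsf Ge=\mathsf H'e=0$ and

$$\mathsf F'e=\mathsf F'(I-\mathsf H')h-(I-\mathsf F'\mathsf H')f=0.$$

So $e\perp\mathcal S_j$. Uniqueness follows from $\|f+g\|^2\ge(1-\rho)(\|f\|^2+\|g\|^2)$.

(c) Let $x=\mathsf Rr\in\operatorname{ran}\mathsf F'$. Then $\mathsf Hr^-=0$ and $\mathsf Fr^-=(I-\mathsf F'\mathsf H')x=r$. The identities for $r^+$ follow.

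On $\operatorname{ran}\mathsf F'$, the operator $\mathsf F'\mathsf H'$ equals $\mathsf F'\mathsf H'\mathsf F'$, which has norm $\rho_j^2$. Hence $\|x\|\le\|r\|/(1-\rho_j^2)$. Since $I-\mathsf H'$ is an orthogonal projection, $\|r^-\|^2=E[xr^-]=E[xr]$. Since $E[rr^-]=\|r\|^2$, we also have $\|r^+\|^2=\|r^-\|^2-\|r\|^2$. This gives both bounds. In the eigenfunction case $x=r/(1-\rho_j^2)$, so equality holds. ∎

We can now construct the weights. At stage 1, $\alpha_0\in\operatorname{ran}\mathsf F'$. Suppose that $\alpha_{j-1}\in\operatorname{ran}\mathsf F'$ at stage $j$. By (c), equation (4) is solved by

$$\alpha_j=\alpha_{j-1}^+\ \text{ if }j\in\pi,\qquad\alpha_j=\alpha_{j-1}^-\ \text{ if }j\notin\pi.\tag{6}$$

This function of $(W,\bar V_j)$ is orthogonal to all discarded components, that is, to all functions of $G_{j+1}$. It therefore lies in $\operatorname{ran}\mathsf F'$ at stage $j+1$.

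Under A1, the formulas of Lemma 1 also show that

$$\text{all }\alpha_j,\ \theta_j,\ b_j\text{ and the components given by those formulas have }L^6\text{ norm at most }C.\tag{7}$$

**Lemma 2.** Assume A1 and A2. For $p\in\{2,4\}$, each of $\hat\alpha_j-\alpha_j$, $\hat\theta_j-\theta_j$ and $\hat b_j-b_j$ has $L^p$ norm at most $C(\epsilon_p+\rho^{T/3})$.

*Proof.* Consider one call of Backfit. Its inputs $(\hat y_1,\hat y_2)$ estimate a pair $(y_1,y_2)$ equal to $(b_{j+1},b_{j+1})$, $(0,\alpha_{j-1})$ or $(\alpha_{j-1},0)$. Write its target, $\theta_j$ or $\alpha_j$, as $f^*+g^*$ with components bounded as in (7). By Lemma 1,

$$f^*=\mathsf F(y_1-g^*),\qquad g^*=\mathsf H(y_2-f^*).$$

Put $x^t=f^t-f^*$, $z^t=g^t-g^*$ and $\lambda=\epsilon_p+\max_l\|\hat y_l-y_l\|_p$. Then

$$x^t=-\mathsf Fz^{t-1}+\nu_t,\qquad z^t=-\mathsf Hx^t+\nu_t',\qquad\|\nu_t\|_p,\|\nu_t'\|_p\le\lambda.$$

Let $\bar x^t=(I-\mathsf G)x^t$. For $t\ge2$, substitution gives $\|\bar x^t-\mathsf F'\mathsf H'\bar x^{t-1}\|_p\le4\lambda$. Also $\|\bar x^1\|_p\le C+2\lambda$. Lemma 1(a) now gives $\|\bar x^T\|_p\le C(\lambda+\rho^{T/3})$. The same bound holds for

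$$x^T+z^T=(I-\mathsf H)\bar x^T+\nu_T'\qquad\text{and}\qquad(I-\mathsf G)z^T=-\mathsf H\bar x^T+(I-\mathsf G)\nu_T'.$$

This controls the fitted sum and both centered components. Using $\hat{\mathsf G}$ in place of $\mathsf G$ adds at most $\epsilon_p$. Induction over the stages of each pass proves the claim for $j\ge1$. The claim for $j=0$ then follows from the definition of $\epsilon_p$. ∎

## Appendix B. Proof of Theorem 1

*Part 1.* Regard $h_j$ as an element of $L^2(P\otimes P_U)$. On this space the formulas of Lemma 1 define $\mathsf B_j$, with $u$ added to each conditioning set. This operator commutes with integration over $u$ and with multiplication by bounded functions of $(w,u)$.

By induction, $h_j$ depends on $u$ only through $u_{>j}=(u_{j+1},\dots,u_{K+1})$. Under $P\otimes P_U$, model (1) implies that $(W,\bar V_{j-1},s_j(W,\bar V_{j-1},u_j),u_{>j})$ has the same law as $(W,\bar V_j,u_{>j})$. The substitution in (2) therefore respects null sets and preserves the $L^2$ norm. A unit's own $U$ is independent of $(W,A)$, so A1 makes $\Delta_\pi$ well defined and integrable.

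We claim that

$$\int h_j\,dP_U=E[b_{j+1}\mid W,\bar V_j].\tag{8}$$

This holds for $j=K$. Suppose it holds for $j$. Since $\mathcal S_j$ consists of functions of $(W,\bar V_j)$, we get $\int\mathsf B_jh_j\,dP_U=\mathsf B_jb_{j+1}=b_j$. Integrating (2) first over $u_{>j}$ and then over $u_j$ gives (8) for $j-1$. The case $j=0$ yields $E[\Delta_\pi]=E[\mathsf D\theta_0]=\psi_\pi$.

Since $\alpha_j\in\mathcal S_j$, equation (4) gives

$$E[\alpha_jb_{j+1}]=E[\alpha_j\theta_j]=E[\alpha_{j-1}b_j].\tag{9}$$

Hence $E[\alpha_KY]=E[\alpha_0b_1]=\psi_\pi$.

*Parts 2 and 5.* Both $i(j)$ and $\alpha_{j-1}$ depend only on $\pi\cap\{1,\dots,j-1\}$. The two possible values of $\alpha_j$ in (6) sum to $\alpha_{j-1}$. So the $2^K$ final weights sum to $\alpha_0$, which proves part 2. Multiplying the bounds of Lemma 1(c) proves part 5.

*Part 3.* Fix a link $i(j)\to j$, and let $N$ be the set of $(w,u)$ for which it is inactive. Then $1_Nh_{j-1}$ is a function of $(G_j,u)$. For $j=K+1$ this is immediate. For $j\in\pi$ it follows from (2), because $\mathsf B_jh_j$ depends only on $(G_j,v_j,u)$.

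If $j=1$, then $G_1=W$, so $\Delta_\pi=0$ on $N$. If $j>1$, a function of $G_j$ is a discarded component at stage $j-1$. Hence

$$1_N\mathsf B_{j-1}h_{j-1}=\mathsf B_{j-1}(1_Nh_{j-1})=0.$$

It follows that $1_Nh_l=0$ for all $l\le j-2$, and again $\Delta_\pi=0$ on $N$. Take the union over the links.

*Part 4.* We show by downward induction that $E[b_{j+1}\mid W,\bar V_j]$ equals $\ell_{i(j+1)}$ plus a function of $G_{j+1}$. For $j=K$ this is additivity at the last link.

Suppose it holds for some $j\ge1$. Then this conditional mean lies in $\mathcal S_j$ and has kept component $\ell_{i(j+1)}$. So $b_j$ equals $\ell_{i(j+1)}$ plus a function of $G_j$. If $j\notin\pi$, then $i(j+1)=i(j)$ and the claim for $j-1$ follows. If $j\in\pi$, it follows from additivity at the link $i(j)\to j$. At $j=0$ we obtain $\psi_\pi=E[\mathsf D\ell_0]$.

Now let $V_j'$ and $V_j''$ be the values that node $j$ transmits along $\pi$ in $Y(\Gamma\cup\{\pi\})$ and in $Y(\Gamma)$. For a link $i\to j$, they are values of $s_j(W,\cdot,U_j)$ at two argument lists. These lists and $W$ are jointly independent of $U_j$. The lists differ only in position $i$, where they contain $V_i'$ and $V_i''$. Additivity gives

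$$E[\ell_j(W,V_j')-\ell_j(W,V_j'')]=E[\ell_i(W,V_i')-\ell_i(W,V_i'')].$$

Following the links back from $Y$ to $A$ shows that the natural effect also equals $E[\mathsf D\ell_0]$. ∎

## Appendix C. Proof of Theorem 2

By (4), $E[\alpha_j\tilde\theta_j]=E[\alpha_{j-1}\tilde b_j]$ for $j\ge1$. Also $E[\alpha_0\tilde\theta_0]=E[\mathsf D\tilde\theta_0]$. The following sum therefore telescopes:

$$E[\mathsf D\tilde\theta_0]+\sum_{j=0}^KE[\alpha_j(\tilde b_{j+1}-\tilde\theta_j)]=E[\alpha_KY]=\psi_\pi.\tag{10}$$

Subtracting (10) from $E[\bar\varphi(X;\tilde\eta)]$ leaves $\sum_jE[(\tilde\alpha_j-\alpha_j)(\tilde b_{j+1}-\tilde\theta_j)]$. Since $\tilde\alpha_j-\alpha_j\in\mathcal S_j$, this is (5).

The moment bound follows from (7), Hölder's inequality, and

$$E|\theta_0(W,A^e)|^3=E[\omega_e|\theta_0|^3]\le\|\omega_e\|\,\|\theta_0\|_6^3.$$

For efficiency, take $dP_t=(1+t\zeta)\,dP$ with $\zeta$ bounded and centered. The spaces $\mathcal S_j$ are the same for all small $t$. The condition $\rho_{ij}\le\rho$ is equivalent to

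$$\min_g\|f-g(G_{ij},V_j)\|^2\ge(1-\rho^2)\min_c\|f-c(G_{ij})\|^2\quad\text{for all }f(G_{ij},V_i).$$

So A2 holds under $P_t$ with a common constant below one. The densities $\omega_e$ change by factors that are uniformly $1+O(t)$. Hence $\|\alpha_{0,t}-\alpha_0\|=O(t)$, and all $\|\alpha_{j,t}\|$ are bounded.

Let $x=\alpha_{j,t}-\alpha_j$ and $k=\mathsf B_jx$, so that $\|k\|\le C\|x\|$. Apply (4) to $x$, with kept component $k$, under both $P_t$ and $P$. Subtracting gives

$$\|x\|^2=E[(\alpha_{j-1,t}-\alpha_{j-1})k]+O(t)\|x\|.$$

By induction, $\|\alpha_{j,t}-\alpha_j\|=O(t)$ for all $j$.

Now use the expansion under $P_t$ with $\tilde\eta=\eta$. The residual $e_j=b_{j+1}-\theta_j$ is $P$-orthogonal to $\mathcal S_j$. Therefore

$$E_t[\bar\varphi(X;\eta)]-\psi_\pi(P_t)=t\sum_jE[\zeta(\alpha_j-\alpha_{j,t})e_j]=O(t^2).$$

Thus $\psi_\pi(P_t)=\psi_\pi+tE[\zeta\varphi_\pi]+O(t^2)$. Bounded centered functions are dense among centered $L^2$ functions, so $\varphi_\pi$ is the efficient influence function. ∎

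## Appendix D. Proof of Theorem 3

*Part 1.* As $\delta\to0$, we have $\alpha_0/\delta\to\alpha_0^*=(A-EA)/\mathrm{Var}(A)$ in $L^6$. The maps in (6) are bounded, linear and free of $\delta$. So $\alpha_j/\delta$ converges in $L^6$ to the weight $\alpha_j^*$ obtained by starting from $\alpha_0^*$.

Gaussian conditional expectations preserve the finite-dimensional space of affine functions. By Lemma 1, all $\alpha_j^*$, $\theta_j$ and $b_j$ are affine. Hence $\mathsf D\theta_0$ is constant, and it equals $\delta\beta_\pi$ by Theorem 1. It follows that

$$\varphi_\pi/\delta\to\varphi^*=\sum_j\alpha_j^*e_j\quad\text{in }L^2.$$

This limit is a centered quadratic polynomial, so it is a score of the Gaussian family. It remains to show that it is a gradient of $\beta_\pi$ in that family.

Let $P_t$ be a smooth curve of Gaussian laws through $P$, with score $\zeta$. Its residuals $e_{j,t}$ are affine functions obtained by least squares, so their coefficients are continuous in $t$. Apply (10) under $P$ to the $\theta_j$ and $b_j$ of $P_t$. Dividing by $\delta$ and letting $\delta\to0$ gives

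$$\beta_\pi(P_t)-\beta_\pi(P)=-\sum_jE[\alpha_j^*e_{j,t}].$$

Since $\alpha_j^*$ is affine in $\bar V_j$, we have $E_t[\alpha_j^*e_{j,t}]=0$. The right side therefore equals

$$(E_t-E)\Big[\sum_j\alpha_j^*e_{j,t}\Big]=tE[\zeta\varphi^*]+o(t).$$

So $\varphi^*$ is the efficient gradient in the Gaussian family, and $v_\pi=\mathrm{Var}(\varphi^*)$.

*Part 2.* Take scalar variables $V_j=\sum_{i<j}\beta_{ij}V_i+U_j$ for $0\le j\le K$, with standard normal errors. Let $Y$ be an independent standard normal. Then

$$\frac{\rho_{ij}^2}{1-\rho_{ij}^2}=\beta_{ij}^2\,\mathrm{Var}(V_i\mid G_{ij}).$$

The variance on the right involves only the equations before the $j$th. Any array can thus be produced by choosing the coefficients in order of $j$.

The affine function $\alpha_{j-1}^*$ is centered given $G_j$, so it is a multiple of $V_{i(j)}-E[V_{i(j)}\mid G_j]$. This is an eigenfunction of $\mathsf F'\mathsf H'$ with eigenvalue $\rho_j^2$. Equality holds at every stage in Lemma 1(c), which gives $\|\alpha_K^*\|^2=\Lambda_\pi$. Finally, all $\theta_j$ vanish, so $\varphi^*=\alpha_K^*Y$ and $v_\pi=\Lambda_\pi$. ∎

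## Appendix E. Proof of Theorem 4

Condition on the training data for one fold. The fitted $\hat\eta$ is admissible whenever $\epsilon_2<\infty$, since $\hat{\mathsf G}_jk$ can be moved to the discarded component. We have

$$\Pi_j\hat b_{j+1}-\hat\theta_j=\Pi_j(\hat b_{j+1}-b_{j+1})-(\hat\theta_j-\theta_j).$$

Also $\rho^{T/3}\le n^{-1/3}$. By (5) and Lemma 2, the conditional bias is at most $C(\epsilon_2+n^{-1/3})^2=o_P(n^{-1/2})$.

A1 gives $\|\mathsf Dh\|\le C\|h\|_4$. Together with (7), Hölder's inequality and Lemma 2 for $p=4$, this yields

$$\|\bar\varphi(\cdot;\hat\eta)-\bar\varphi(\cdot;\eta)\|=o_P(1).\tag{11}$$

By the conditional Chebyshev inequality, the centered average of this difference over the fold is $o_P(n^{-1/2})$. Summing over folds proves the expansion.

When the variance is bounded below, $\|\varphi_\pi\|_3\le C$ gives Lyapunov's condition. It also makes $\varphi_\pi^2$ uniformly integrable. With (11), this gives $\hat\sigma^2-\mathrm{Var}(\varphi_\pi)=o_P(1)$. The normal limit follows from Slutsky's lemma. ∎

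## Appendix F. Proof of Theorem 5

All three lower bounds use one two-point argument. Let $\iota$ be a measurable involution of the space of $Z$ that carries $p_1$ to $p_0$. Suppose that $|f|\le1$, $f(\iota z)=-f(z)$ and $\xi(\iota z,m)=-\xi(z,m)$. We claim that

$$E\big[|f(Z)|\,1\{\xi(Z,M)\le0\}\big]\le\frac1{2n}\quad\Longrightarrow\quad\text{error }\big|E[f(Z)\mid A=1]\big|\text{ is unavoidable}.\tag{12}$$

Take $\theta=f(z)$ and $\theta'=f(z)\operatorname{sign}\xi(z,m)$. By C2, $\chi(P_\theta)=2E[f(Z)\mid A=1]$.

To generate $P_{\theta'}$, draw $Z(1)\sim p_1$ and set $Z(0)=\iota Z(1)$. Draw $M$ from its conditional law using an independent error. With $U_Y$ uniform on $(-1,1)$, set $Y(a,z,m)=1$ if $U_Y<\theta'(z,m)$ and $-1$ otherwise. Since $\theta'(\iota z,m)=\theta'(z,m)$, C1 gives $\chi(P_{\theta'})=0$.

The total variation distance between $P_\theta$ and $P_{\theta'}$ is $E|\theta-\theta'|/2\le1/(2n)$. For $n$ observations it is at most $1/2$. No estimate can lie strictly within half the gap of both values of $\chi$. The two error probabilities therefore sum to at least $1/2$, which proves (12).

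*Part 1.* Since $Q$ is not a product, there are sets $B,B'$ with $c_0=\mathrm{Cov}\{1_B(Z_1),1_{B'}(M_1)\}>0$. Let $\iota$ negate $z_0$ and exchange $z_{2k-1}$ with $z_{2k}$ for $k\le\lfloor d/2\rfloor$. Take $f(z)=z_0$ and

$$\xi(z,m)=\sum_{k=1}^{\lfloor d/2\rfloor}\{1_B(z_{2k-1})-1_B(z_{2k})\}\{1_{B'}(m_{2k-1})-1_{B'}(m_{2k})\}.$$

The summands are independent, lie in $[-1,1]$ and have mean $2c_0$. Hoeffding's inequality gives $P(\xi\le0)\le\exp(-2c_0^2\lfloor d/2\rfloor)$. Since $E[f(Z)\mid A=1]=1/2$, statement (12) proves the claim with $c=2c_0^2/3$.

*Part 2.* Take $\iota z=-z$ and $\xi=z^\top m$. With $\Phi$ the standard normal distribution function and $|\cdot|$ the Euclidean norm,

$$P(\xi\le0\mid Z)=\Phi(-\beta|Z|)\le\tfrac12e^{-\beta^2|Z|^2/2}.$$

So $f(z)=\operatorname{sign}(z_1)\,1\{\beta^2|z|^2\ge2\log n\}$ satisfies the premise of (12). When $\log n\le(1-\varepsilon)\beta^2d/2$,

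$$E[f(Z)\mid A=1]\ge2\Phi(1)-1-P\{|Z|^2<(1-\varepsilon)d\}.$$

The right side tends to $2\Phi(1)-1>0.68$, which proves the lower bound.

For the converse, take $q=N(0,I_d)$. The density ratio of $q$ to the law of $M$ given $Z$ is

$$L=\exp(\beta^2|Z|^2/2-\beta Z^\top M).$$

Since $\alpha_0=4A-2$, we have $\chi_q=E[\alpha_0YL]$. Estimate it by the sample mean of $\alpha_0YL\,1\{L\le\lambda\}$, where $\log\lambda=(1+\varepsilon/2)\beta^2d/2$.

The variance is at most $4\lambda E[L]/n=4\lambda/n$, which tends to zero. The absolute bias is at most $\sum_a(p_a\otimes q)(L>\lambda)$. This tends to zero because $d^{-1}\log L\to\beta^2/2$ in probability under $p_a\otimes q$. Neither bound involves $\theta$.

*Part 3.* Keep $\iota$ and $\xi$. Put $x=\{2\log n/(1+\beta^2)\}^{1/2}$ and $f(z)=\operatorname{sign}(z)\,1\{|z|\ge1+x\}$. The expectation in the premise of (12) is at most

$$2\Phi(-x)\Phi(-\beta x)\le\tfrac12e^{-(1+\beta^2)x^2/2}=\frac1{2n}.$$

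Also $E[f(Z)\mid A=1]=\Phi(-x)-\Phi(-x-2)\ge c\,e^{-x^2/2}/x$ for $n\ge2$. The claim follows because $1/(1+\beta^2)=1-\rho_{12}^2$. ∎

*The example in §5.* Here $\beta^2=1/3$ and $2\log(10^9)/\beta^2<125$. Chernoff's bound gives $P(|Z|^2<125)\le P(\chi^2_{200}<125)<e^{-9}$, so the argument of part 2 applies. Further,

$$\rho_{01}^2=E\big[E(2A-1\mid Z)^2\big]\le E\big|E(2A-1\mid Z)\big|=2\Phi(1)-1<0.69.$$

Hence $4\Lambda_{\{1\}}<4\cdot\frac{0.69}{0.31}\cdot\frac43<12$.

## Appendix G. Proof of Proposition 1

Let $V_j^{(l)}$ be the mediators in the model that defines $Y^{(l)}$. By (1) and Bayes' rule, for $l\le K$ the vector $(W,0,V_1^{(l)},\dots,V_K^{(l)})$ has density $\gamma_l$ with respect to the law of $(W,\bar V_K)$. Hence $E[Y^{(l)}]=E[\gamma_lY]$, and this also holds for $l=K+1$.

For $k\le K$ we have $E[\gamma_k\mid W,\bar V_{k-1}]=\gamma_{k-1}$. So $\alpha_k^{\rm nat}$ is centered given $G_{k+1}$, and recursion (6) applies. As in Appendix B, the final weights of the paths with first link $0\to k$ sum to $\gamma_k-\gamma_{k-1}$. This proves part 1. Part 4 follows from $0\le\gamma_l\le\kappa^{-2}$ and Lemma 1(c).

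Part 2 is immediate for the direct path. For any other path, consider

$$h_k(W,0,V_1^{(k)},\dots,V_k^{(k)};U)-h_k(W,0,V_1^{(k-1)},\dots,V_k^{(k-1)};U).$$

The function $h_k$ involves only $U_{>k}$, which is independent of its other arguments. By (8) and the calculation in (9), this difference has mean $E[\alpha_k^{\rm nat}b_{k+1}]=\psi_\pi^{\rm nat}$.

The two argument lists differ only in their last entry, and they coincide if the first link is inactive. If a later link is inactive, the proof of part 3 of Theorem 1 shows that $h_k$ either vanishes or does not depend on $v_k$. The difference is zero in each case, which proves part 2.

In part 3, every other path with the same first link uses an edge missing from the graph. By part 2, its effect is zero. Part 1 then gives $\psi_\pi^{\rm nat}=E[Y^{(k)}-Y^{(k-1)}]$, and these two counterfactuals differ only in the treatment transmitted along $\pi$. ∎
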